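# Robust Maximization Without Submodularity: An Optimal Partitioning Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ items so as to maximize a monotone set function after a worst-case removal of $\tau$ of them. For submodular functions, Bogunovic et al. (2017) obtained a constant factor for almost linear $\tau$ by calling a non-robust subroutine on buckets of growing size. We determine how far this black-box principle extends. We give a partitioning algorithm for all monotone subadditive functions that accepts any $\beta$-approximate subroutine, and we prove matching lower bounds. For fractionally subadditive (XOS) functions and $\tau=k^\theta$, the optimal ratio is the staircase $1/(1+\beta+\dots+\beta^L)$ with $L=\lceil 1/(1-\theta)\rceil$, away from its jumps at $\tau=k^{1/2},k^{2/3},k^{3/4},\dots$. For $\tau=\alpha k$, it is asymptotically $\ln(1/\alpha)/\ln k$ with an exact subroutine, and $(1-\alpha)/(\beta\ln k)$ otherwise. A constant factor for $\tau=k^{1-o(1)}$ is impossible even when the non-robust problem can be solved exactly and the submodularity ratio tends to one.

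## 1. Introduction

Many selection problems ask for $k$ items that maximize a monotone set function. Submodular objectives are the best understood, but important objectives fall outside this class. Examples include the variance explained by a sparse principal component and the weight of the best matching, packing or schedule that can be formed from the chosen items. These objectives are *subadditive*, and each has its own exact or approximate solvers.

When selected items can fail, one wants a set that keeps its value after the worst removal of $\tau$ items. It is natural to ask whether an existing solver can be used for this purpose, and how much of its guarantee survives.

For submodular objectives, the problem was posed by Krause et al. (2008). Orlin et al. (2016) obtained a factor of $0.387$ for $\tau=o(\sqrt k)$ by running the greedy algorithm on disjoint buckets. Bogunovic et al. (2017) reached $\tau=k/\mathrm{polylog}\,k$ with the same factor by letting the bucket sizes grow geometrically. Their algorithm can be run on any objective with any subroutine. Its analysis, however, needs diminishing returns and a subroutine that behaves greedily at every step.

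| Objective | Subroutine | $\tau=k^\theta$ | $\tau=\alpha k$ |
|---|---|---|---|
| XOS | exact | $1/(L+1)$ | $\ln(1/\alpha)/\ln k$ |
| XOS | $\beta>1$ | $1/\Gamma_L$ | $(1-\alpha)/(\beta\ln k)$ |
| Subadditive | exact | $1/(L+1)$, up to a factor 2 | $\ln(1/\alpha)/\ln k$ |
| Subadditive | $\beta>1$ | $1/\Gamma_L$, up to a factor 2 | $k^{-\sigma+o(1)}$ if $\sigma\le 1/2$ |

*Table 1. Asymptotically optimal ratios with polynomially many queries (Theorem 4.4). Here $1/(1-\theta)$ is not an integer, $L=\lceil1/(1-\theta)\rceil$, $\Gamma_L=1+\beta+\dots+\beta^L$, and $\sigma=\ln\beta/\ln(1/\alpha)$.*

**Contributions.** We remove both assumptions and determine the cost of doing so; see Table 1. One deterministic algorithm attains every entry, and the lower bounds apply to randomized algorithms with unlimited computation. Three consequences stand out.

- Any constant-factor algorithm for a subadditive objective can be made robust, with a constant factor, to $k^\theta$ removals for every $\theta<1$.
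- Beyond submodularity, $\sqrt k$ is a true threshold, and the first of infinitely many.
- The constant factor of Bogunovic et al. (2017) for almost linear $\tau$ does not survive even a vanishing loss in the submodularity ratio.

In addition, we show that the staircase for exact subroutines persists when the algorithm can compute optimal attacks. We also determine the exponents in the trade-off between size and quality of deletion-robust summaries.

## 2. Problem Statement

Let $V$ have $n$ elements, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone with $f(\emptyset)=0$. We call $f$ *subadditive* if $f(A\cup B)\le f(A)+f(B)$ for all $A,B$. We call it *XOS* if every set $A$ has *supporting weights* $w_e\ge0$, meaning that

$$w(A)=f(A)\quad\text{and}\quad w(X)\le f(X)\ \text{ for all }X\subseteq A.$$

Equivalently, $f$ is a maximum of non-negative additive functions. Monotone submodular functions are XOS, and XOS functions are subadditive.

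Write $f(B|A)=f(A\cup B)-f(A)$. The *submodularity ratio* is the largest $\gamma\le1$ such that $\sum_{e\in B}f(e|A)\ge\gamma f(B|A)$ for all disjoint $A,B$.

Given $1\le\tau<k\le n$, the robust value of a set and the robust optimum are

$$g(S)=\min_{|E|\le\tau}f(S\setminus E),\qquad g^*=\max_{|S|\le k}g(S).$$

Let $\mathrm{opt}(s,U)=\max\{f(X):X\subseteq U,\ |X|\le s\}$. Removing $E$ from an optimal robust set shows that

$$g^*\le\mathrm{opt}(k,V\setminus E)\qquad\text{whenever }|E|\le\tau.\tag{1}$$

The following example shows what changes without submodularity. Split $V$ into kits. Each kit has one item of weight $1$, $q$ items of weight $1/q$, and $q^2$ items of weight $1/q^2$. Let $f(S)$ be the largest weight that $S$ holds in a single kit. A full kit is worth $3$, and $q+1$ removals reduce it to $1$. Heavy items from other kits cannot repair the damage, so small backup buckets no longer protect a large solution.

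**Related work.** The closest results for non-submodular objectives are those of Bogunovic et al. (2018). Their guarantees cover $\tau=\alpha k$, but depend on further parameters. One of these is the superadditivity ratio $\min_S f(S)/\sum_{e\in S}f(\{e\})$, which can be $1/n$ even for submodular $f$. Tzoumas et al. (2017) give curvature-dependent guarantees for submodular functions. We know of no earlier guarantee for all XOS functions whose loss is smaller than a power of $\tau$.

Orlin et al. (2016) give a black-box reduction for submodular maximization over independence systems, which loses a factor of $\tau+1$ and takes time exponential in $\tau$. Chen et al. (2017) reduce robust optimization to optimizing mixtures of scenarios, and return a distribution over solutions. Mitrović et al. (2017) construct deletion-robust summaries for submodular functions.

We build on several known ideas. Disjoint buckets, and the search for one that is lightly damaged, come from Orlin et al. (2016) and Bogunovic et al. (2017). Our use of harmonic numbers resembles the approximation of subadditive functions by XOS functions (Bhawalkar & Roughgarden, 2011). Hiding a random set behind a symmetric function is a technique used by Svitkina & Fleischer (2011), among others. Badanidiyuru et al. (2012) use planted solutions against demand queries.

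## 3. Applications

The following objectives are covered by our results and need not be submodular.

**Robust packing with recourse.** Given non-negative weights $w$ and a down-closed family $\mathcal F$, let

$$f(S)=\max\{w(I):I\in\mathcal F,\ I\subseteq S\}.$$

We call this XOS function a *packing function*. In the robust problem, one reserves $k$ resources, loses $\tau$, and then builds the best feasible solution from the rest. Matchings, knapsacks and independent sets all have this form. If the subroutine returns feasible sets, our algorithm evaluates $f$ only by adding weights.

**Robust sparse principal components.** Suppose that feature $i$ has data vector $v_i$. The variance explained by the top principal component of the features in $S$ is

$$f(S)=\max_{\|x\|=1}\sum_{i\in S}\langle v_i,x\rangle^2,$$

which is XOS. Any sparse PCA solver with a multiplicative guarantee can therefore be protected against missing features.

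**Robust procurement.** Subadditive functions model valuations without complements. For these, polynomially many demand queries give a subroutine with $\beta=2$ (Badanidiyuru et al., 2012).

## 4. Algorithm and its Guarantees

### 4.1 The algorithm

Algorithm 1 lets the instance decide the bucket sizes. It takes a size cap $m\le k$ and a non-decreasing *profile* $h:\{0,\dots,m\}\to\mathbb R$ with $h(0)=0<h(1)$. The *score* of a non-empty set $B$ is $f(B)/h(|B|)$.

> **Algorithm 1: Adaptive Partitioning (AdaPart)**
>
> Set $S\gets\emptyset$. While $|S|<k$:
>
> 1. Compute $A_s\gets\mathcal A(s,V\setminus S)$ for $s=1,\dots,m$.
> 2. Let $B$ be a set of highest score among $A_1,\dots,A_m$.
> 3. While $|B|\ge2$ and some element can be dropped from $B$ without lowering its score, drop it.
> 4. Add $B$ to $S$. If $B$ does not fit, add any $k-|S|$ of its elements.
>
> Return $S$.

The sets $B$ at the end of Step 3 are the *buckets*. A bucket is *complete* if all of it is added to $S$, and *truncated* otherwise. Only the last bucket can be truncated. The algorithm makes at most $k^2$ subroutine calls and $O(k^3)$ value queries.

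### 4.2 Subroutine and assumptions

We assume nothing about the subroutine except the quality of its output.

**Definition 4.1.** For $\beta\ge1$, a subroutine $\mathcal A$ is *$\beta$-approximate* if, for every non-empty $U\subseteq V$ and $s\ge1$, it returns a non-empty set $A=\mathcal A(s,U)\subseteq U$ with $|A|\le s$ and $\beta f(A)\ge\mathrm{opt}(s,U)$.

**Examples.** Exact solvers have $\beta=1$. If $f$ has submodularity ratio at least $\gamma$, the greedy algorithm has $\beta=1/(1-e^{-\gamma})$ (Das & Kempe, 2011).

**Properties.** The scores control both the damage to a bucket and the value left outside $S$.

**Lemma 4.2.** *Let $f$ be subadditive, and let $u$ be the smallest score of a bucket. Every bucket $B$, with score $u_B$, satisfies:*

*(a) $f(B\setminus D)\ge u_B\big(h(|B|)-\beta h(|D|)\big)$ for all $D\subseteq B$.*

*(b) If $f$ is XOS, then $f(T)\ge u_B|T|\big(h(|B|)-h(|B|-1)\big)$ for all $T\subseteq B$.*

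*Moreover:*

*(c) $\mathrm{opt}(m,V\setminus E)\le\mathrm{opt}(m,S\setminus E)+\beta u\,h(m)$ for all $E\subseteq V$.*

For a real number $q>1$, part (a) suggests the profile

$$h(0)=0,\qquad h(s)=1+\beta h(\lfloor s/q\rfloor).\tag{2}$$

Recall that $\Gamma_L=1+\beta+\dots+\beta^L$.

**Proposition 4.3.** *Let $f$ be subadditive. Suppose that $q\tau<k$, set $m=k-\lfloor q\tau\rfloor$, and let $L$ be an integer with $q^L>m$. With profile (2), AdaPart returns a set $S$ such that*

$$\mathrm{opt}(m,V\setminus E)\le\Gamma_L\,\mathrm{opt}(m,S\setminus E)\qquad\text{for all }|E|\le\tau.\tag{3}$$

*Consequently $g(S)\ge g^*/(\lceil k/m\rceil\Gamma_L)$. If $f$ is XOS, then $g(S)\ge (m/k)\,g^*/\Gamma_L$.*

### 4.3 Main result: Optimal approximation ratios

A *reduction* is a possibly randomized algorithm that makes $\mathrm{poly}(n)$ value queries and subroutine calls, and returns a set $S$ of size at most $k$. Its other computation is unrestricted. It has ratio $\rho$ on a class if $\mathbb E[g(S)]\ge\rho g^*$ for every $f$ in the class and every $\beta$-approximate subroutine.

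When $\beta=1$, our lower bounds also allow *demand queries*. These return a maximizer of $f(A)-\sum_{e\in A}\pi_e$ for given prices $\pi\ge0$.

**Theorem 4.4.** *Fix $\beta\ge1$ and $\theta,\alpha\in(0,1)$, and let $k\to\infty$. The best ratio of a reduction is as follows, and AdaPart attains all of the positive bounds.*

*(i) Let $\tau=\lfloor k^\theta\rfloor$, where $1/(1-\theta)$ is not an integer, and let $L=\lceil1/(1-\theta)\rceil$. For XOS functions, the best ratio is*

$$\frac{1+o(1)}{1+\beta+\dots+\beta^L}.$$

*For subadditive functions, it lies between $1/(2\Gamma_L)$ and $(1+o(1))/\Gamma_L$.*

*(ii) Let $\beta=1$, $\tau=k^{1-o(1)}$ and $\tau\le\alpha k$. For both classes, the best ratio is*

$$(1+o(1))\,\frac{\ln(k/\tau)}{\ln k}.$$

*The hard instances are XOS and have submodularity ratio $1-o(1)$.*

*(iii) Let $\beta>1$ and $\tau=\lfloor\alpha k\rfloor$. For XOS functions, the best ratio is*

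$$(1+o(1))\,\frac{1-\alpha}{\beta\ln k}.$$

*(iv) Let $\beta>1$, $\tau=\lfloor\alpha k\rfloor$ and $\sigma=\ln\beta/\ln(1/\alpha)$. For subadditive functions, the best ratio lies between $k^{-\sigma-o(1)}$ and $k^{-\min\{\sigma,1/2\}+o(1)}$.*

For example, an exact solver for an XOS objective gives $1/3$ below $\sqrt k$ removals, $1/4$ below $k^{2/3}$, and $1/5$ below $k^{3/4}$. Parts (ii) and (iv) show that for subadditive objectives, any fixed error in the solver turns a logarithmic loss into a polynomial one.

Taking the greedy algorithm as the subroutine gives a result in the plain value oracle model.

**Corollary 4.5.** *Fix $\gamma,\alpha\in(0,1)$, and consider XOS functions with submodularity ratio at least $\gamma$, with $\tau\le\alpha k$. Polynomially many value queries give a constant factor if $\tau\le k^{1-\Omega(1)}$, and cannot do so if $\tau=k^{1-o(1)}$. For $\tau=\lfloor\alpha k\rfloor$, the best ratio is $\Theta(1/\ln k)$.*

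### 4.4 High-level overview of the analysis

Full proofs appear in the supplementary material.

For the positive results, averaging gives a bucket that loses at most a $1/q$ fraction of its items, where $q$ is roughly $k/\tau$. The lost part was itself available when the bucket was chosen, so its value is bounded by the profile. Recursion (2) ensures that a value of at least $u$ survives. The approximation factor is determined by the number of times the recursion can be unrolled.

For the lower bound in (i), we hide a random set $R$ of density about $\tau/k$. The adversary can afford to remove every selected element of $R$. We arrange that a typical set of size $s$ has value $\varphi(s)$, and that all but one unit of this value depends on its part in $R$. An optimal robust set concentrates on $R$, which the subroutine must never be forced to reveal. These requirements lead to

$$\varphi(s)\approx1+\beta\varphi(s\tau/k),$$

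which is the algorithm's own recursion. A separate pool of $3\tau/2$ items supplies the last term of $\Gamma_L$. The main technical task is to make the function exactly XOS while hiding $R$ from exact queries.

## 5. Exact Adversaries and Robust Summaries

Computing $g(S)$ is itself difficult, and Bogunovic et al. (2017) use branch-and-bound for it in their experiments. One might suspect that this difficulty explains the staircase. For exact subroutines, a different construction shows that it does not.

**Theorem 5.1.** *Fix $\theta\in(0,1)$, let $L=\lceil1/(1-\theta)\rceil$, and let $\lfloor k^\theta\rfloor\le\tau=o(k)$. Give a reduction an exact subroutine, demand queries, and an oracle that returns an optimal removal for any set of size at most $k$. With polynomially many queries, its ratio on packing functions is at most $1/(L+1)+o(1)$.*

That construction also gives a bound that involves no oracle. Call $S$ a *summary with factor $C$* for solution size $m$ if $\mathrm{opt}(m,V\setminus E)\le C\,\mathrm{opt}(m,S\setminus E)$ for all $|E|\le\tau$.

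**Theorem 5.2.** *Fix an integer $J\ge1$.*

*(a) Every monotone subadditive function has a summary with factor $J+1$ and size at most $m+\tau(m+1)^{1/J}$.*

*(b) Fix $\theta\in(0,1)$ and $\zeta>0$. Let $k\to\infty$ with $\tau=\lfloor k^\theta\rfloor$ and $m\le k\le\tau m^{1/(J+\zeta)}$. For some packing function, every summary of size at most $k$ has factor at least $J+2-o(1)$.*

## 6. Conclusion

We have determined the cost of making a maximization subroutine robust to worst-case removals for XOS objectives, including the leading constants, and nearly determined it for subadditive objectives. A single partitioning algorithm is optimal for both polynomial and linear numbers of removals.

Several questions remain. We have not settled the ratio at the jumps of the staircase, the factor of two in Theorem 4.4(i), or the exponent in (iv) when $\sigma>1/2$. Our lower bounds for reductions concern query complexity, and it would be interesting to prove corresponding hardness results for explicitly represented objectives.

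---

# Supplementary Material

## A. Proof of Lemma 4.2

Let $U$ be the set of unselected elements at the start of the round that produces $B$. Every non-empty $X\subseteq U$ with $|X|\le m$ satisfies

$$f(X)\le\beta f(A_{|X|})\le\beta u_Bh(|X|).\tag{4}$$

The second inequality holds because $h$ is non-decreasing and Step 3 never lowers the score. The bound $f(X)\le\beta u_Bh(|X|)$ also holds for $X=\emptyset$.

(a) Subadditivity gives $f(B\setminus D)\ge f(B)-f(D)$. Apply (4) to $D$.

(b) When Step 3 stops, $f(B\setminus\{e\})\le u_Bh(|B|-1)$ for every $e\in B$. This includes the case $|B|=1$. Supporting weights for $B$ therefore satisfy

$$w_e\ge f(B)-f(B\setminus\{e\})\ge u_B\big(h(|B|)-h(|B|-1)\big).$$

Sum over $e\in T$ and use $f(T)\ge w(T)$.

(c) Let $T\subseteq V\setminus E$ have size at most $m$. The set $T\setminus S$ was unselected in every round, including a round of score $u$. By subadditivity and (4), $f(T)\le f(T\cap S)+\beta u\,h(m)$. ∎

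## B. Proof of Proposition 4.3

By induction, profile (2) is non-decreasing, and $s<q^j$ implies $\beta h(s)\le\Gamma_j-1$. In particular, $\beta h(m)\le\Gamma_L-1$.

A truncated bucket contributes at most $m-1$ elements to $S$. The complete buckets thus contain at least $k-m+1>q\tau$ elements. Since they are disjoint, one of them satisfies $|B\cap E|\le\lfloor|B|/q\rfloor$. Lemma 4.2(a) and (2) give

$$\mathrm{opt}(m,S\setminus E)\ge f(B\setminus E)\ge u_B\ge u.$$

Substituting into Lemma 4.2(c) proves (3).

Splitting a set into pieces of size at most $m$ shows that $\mathrm{opt}(k,U)\le\lceil k/m\rceil\,\mathrm{opt}(m,U)$. For XOS functions, keeping the $m$ largest supporting weights improves the factor to $k/m$. Both remaining claims follow from (1) and (3), with $E$ an optimal removal for $S$. ∎

## C. Proof of Theorem 4.4

Throughout, $k$ is sufficiently large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $k^{-\omega(1)}$, uniformly over the fixed sets involved. All hard functions take the value $0$ on $\emptyset$, and their formulas apply to non-empty sets.

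### C.1 Technical Lemmas

Suppose that $a$ is binomial with parameters $s$ and $p$, and that $0<\varepsilon\le1$. The Bernstein and Hoeffding inequalities give, w.o.p.,

$$|a-ps|\le\varepsilon ps+\varepsilon^{-1}\ln^2k,\qquad |a-ps|\le\sqrt s\,\ln k.\tag{5}$$

The failure probabilities are at most $2e^{-(\ln^2k)/3}$ and $2e^{-2\ln^2k}$, respectively.

**Lemma C.1.** *Let $n=k^{O(1)}$, let $f_0$ be a fixed monotone function, and let $f$ be a random monotone function with $g^*>0$. Suppose that:*

1. *$f\le\beta f_0$ always holds.*
2. *For every fixed $A$, w.o.p. $f(A)=f_0(A)$.*
3. *For every fixed $S$ with $|S|\le k$, w.o.p. $g(S)\le\rho g^*$.*

*Then every reduction has ratio at most $\rho+k^{-\omega(1)}$ on the support of $f$. If $\beta=1$, this also holds with demand queries.*

*Proof.* Fix an exact subroutine $\mathcal A_0$ for $f_0$. Define a subroutine for $f$ that returns $\mathcal A_0(s,U)$ whenever $f$ and $f_0$ agree on that set, and an exact maximizer otherwise. By condition 1, it is $\beta$-approximate. When $\beta=1$, the same rule defines a valid demand oracle.

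Fix the reduction's random bits and run it on $f_0$. Each query determines one set, namely the set evaluated or the set returned. These sets and the output are independent of $f$. By condition 2 and a union bound, the run on $f$ is identical w.o.p.

Condition 3 and $g(S)\le g^*$ now give $\mathbb E[g(S)/g^*]\le\rho+k^{-\omega(1)}$. Average over the random bits, and choose an outcome of $f$ for which the same bound holds. ∎

The next lemma turns approximate supporting weights into exact ones when the function varies slowly on a logarithmic scale. For a vector $c$, let $c_I$ be obtained by zeroing the coordinates outside $I$.

**Lemma C.2.** *Partition $V$ into four classes, and let $c(A)$ be the vector of class counts of $A$. Let $G\ge0$ be non-decreasing, and let $\eta>0$. Suppose that:*

1. *Multiplying one coordinate by $t\in(0,1]$ lowers $G$ by at most $\eta\ln(1/t)$.*
2. *For each count vector $c$, there are $v_i\ge0$, with $v_i=0$ when $c_i=0$, such that $\sum_iv_i\ge G(c)-2\eta$ and $\sum_{i\in I}v_i\le G(c_I)$ for all $I$.*

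*Then $f(A)=G(c(A))+22\eta$ is XOS.*

*Proof.* Fix $A\ne\emptyset$, put $c=c(A)$, and let $K$ be the set of classes that $A$ meets. Give class $i\in K$ the total weight $W_i=v_i+z$, where

$$z=\frac{f(A)-\sum_jv_j}{|K|}\in\Big[0,\frac{24\eta}{|K|}\Big].$$

Spread this weight evenly over the elements of $A$ in the class. Then $w(A)=f(A)$.

Let a non-empty $X\subseteq A$ contain a fraction $t_i$ of these elements, and put $I=\{i\in K:t_iW_i\ge\eta\}$. For $i\in I$,

$$\eta\ln(1/t_i)\le\eta(1-t_i)/t_i\le(1-t_i)W_i.$$

Hence $t_iW_i\le W_i-\eta\ln(1/t_i)$.

If $I=K$, summing this inequality and using condition 1 gives $w(X)\le f(X)$. Otherwise $|I|z\le18\eta$, and the classes outside $I$ contribute at most $4\eta$. Therefore

$$w(X)\le G(c_I)-\eta\sum_{i\in I}\ln(1/t_i)+22\eta\le G(c(X)_I)+22\eta\le f(X).\qquad∎$$

### C.2 Characterizing the Adversary

**Lemma C.3.** *Let $0<\varepsilon<1$, and suppose that $r=\tau/((1-\varepsilon)k)<1$. For every $|E|\le\tau$, either a truncated bucket has at least $\varepsilon k$ elements in $S\setminus E$, or some complete bucket satisfies $|B\cap E|\le r|B|$.*

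*Proof.* Let $x\le\tau$ be the number of elements of $S\cap E$ in the truncated bucket, with $x=0$ if there is none. If the first alternative fails, the complete buckets contain at least $(1-\varepsilon)k-x>0$ elements. At most $\tau-x$ of these lie in $E$, and

$$\frac{\tau-x}{(1-\varepsilon)k-x}\le r.$$

The second alternative follows by averaging. ∎

### C.3 The Positive Bounds

**Part (i).** Apply Proposition 4.3 with $q=k^{1/L}$. Since $1/L<1-\theta$, we have $q\tau=o(k)$. Thus $m=(1-o(1))k$ and $\lceil k/m\rceil=2$.

**Part (ii).** Put $\ell=\ln(k/\tau)$, so that $\ln(1/\alpha)\le\ell=o(\ln k)$. Take $m=k$, $\varepsilon=\sqrt{\ell/\ln k}$, and

$$h(s)=\ell+\ln s+\frac{\ell s}{\varepsilon k}\qquad(s\ge1).$$

Let $E$ be an optimal removal for $S$, and apply Lemma C.3.

In the first alternative, use Lemma 4.2(a) with $D=B\setminus(S\setminus E)$. The linear term of $h$ gives $g(S)\ge u\ell$. In the second alternative, use $D=B\cap E$. This gives $g(S)\ge u\ell$ if $D=\emptyset$, and $g(S)\ge u\ln(1/r)$ otherwise.

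Since $\ln(1/r)=\ell+\ln(1-\varepsilon)$, every case yields $g(S)\ge(1-o(1))u\ell$. Also $h(k)=(1+o(1))\ln k$. By (1) and Lemma 4.2(c),

$$g^*\le g(S)+u\,h(k)\le(1+o(1))\frac{\ln k}{\ell}\,g(S).$$

**Part (iii).** Take $m=k$, $\varepsilon=1/\sqrt{\ln k}$ and $h(s)=\sum_{i\le s}1/i+s/(\varepsilon k)$. By Lemma 4.2(b), every subset $T$ of a bucket $B$ satisfies

$$f(T)\ge u\left(\frac{|T|}{|B|}+\frac{|T|}{\varepsilon k}\right).$$

Either alternative of Lemma C.3 gives $g(S)\ge(1-r)u=(1-\alpha-o(1))u$. The claim follows from $g^*\le g(S)+\beta u\,h(k)$ and $h(k)=(1+o(1))\ln k$.

**Part (iv).** Apply Proposition 4.3 with $q=(1-1/\ln k)/\alpha$ and $L=\lceil\ln k/\ln q\rceil$. Then $k/m\le\ln k$ and $\Gamma_L=O(\beta^L)=k^{\sigma+o(1)}$.

### C.4 The Lower Bound in Part (i)

**Construction.** Let $M=20k/\tau$ and $d=k^\delta$. Since $(L-1)(1-\theta)<1$, a sufficiently small constant $\delta>0$ ensures that

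$$d\le M,\qquad d^2\le\tau/3,\qquad d^2M^{L-1}=o(k).$$

Let $\psi(t)$ equal $0$ for $t\le d$, $\log_d t-1$ for $d\le t\le d^2$, and $1$ for $t\ge d^2$. Define $\varphi(t)=\sum_{j\ge0}\beta^j\psi(t/M^j)$. Then

$$\varphi(Mt)=\psi(Mt)+\beta\varphi(t).\tag{6}$$

Only $O(1)$ terms of $\varphi$ are non-zero on $[0,3k^2]$. Hence there is $\eta=O(1/\ln k)$ such that, on this range, multiplying the argument by $t\in(0,1]$ lowers each of $\psi$, $\varphi$ and $\beta\varphi$ by at most $\eta\ln(1/t)$.

Let $V$ be the disjoint union of $H$ and $W$, where $|H|=\lfloor3\tau/2\rfloor$ and $|W|=k^2$. Form $P\subseteq H$ and $R\subseteq W$ by independent sampling, with probabilities $1/2$ and $2/M$ respectively. For a set $A$, let $x,y,a,b$ count its elements in $P$, $H\setminus P$, $R$ and $W\setminus R$. Define

$$G=\min\Big\{\psi(x+y)+\max\{\varphi(a+b),\beta\varphi(a)\},\ \ 1+\eta+\psi(x)+\beta\varphi(a)\Big\},\tag{7}$$

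and set

$$f=G+22\eta,\qquad f_0=\psi(x+y)+\varphi(a+b)+22\eta.$$

The function $f_0$ does not depend on $P$ or $R$. The first expression in (7) shows that $f\le\beta f_0$.

**The function is XOS.** The function $G$ is non-decreasing. Each count occurs in at most one summand of each expression in (7), so condition 1 of Lemma C.2 holds. For condition 2, take

$$v_x=\psi(x),\qquad v_y=(\psi(y)-\psi(x))^+,$$

$$v_a=\beta\varphi(a),\qquad v_b=\min\{1-v_y,\ (\varphi(b)-\beta\varphi(a))^+\}.$$

Their sum is

$$\min\Big\{\max\{\psi(x),\psi(y)\}+\max\{\varphi(b),\beta\varphi(a)\},\ \ 1+\psi(x)+\beta\varphi(a)\Big\}.$$

Doubling an argument raises $\psi$ or $\varphi$ by at most $\eta$, so this sum is at least $G-2\eta$.

Now keep only a subset $I$ of the four counts. We have

$$v_y\le\psi(y),\qquad v_x+v_y\le\psi(x+y),\qquad v_b\le\varphi(b),\qquad v_a+v_b\le\max\{\varphi(b),\beta\varphi(a)\}.$$

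Thus the kept weights sum to at most the first expression in (7), evaluated at $c_I$. They also sum to at most the second expression, because $v_y+v_b\le1$. Lemma C.2 therefore applies.

**The random sets are hidden.** Fix $A$ and put $s=a+b$. We claim that w.o.p.

$$\psi(x+y)\le\psi(x)+\eta,\qquad \beta\varphi(a)\le\varphi(s)\le1+\beta\varphi(a).\tag{8}$$

These inequalities imply $f(A)=f_0(A)$.

The first is trivial if $x+y\le d$. Otherwise, (5) gives $x\ge(x+y)/e$ w.o.p., which suffices.

For the other two, (5) gives $|a-2s/M|\le s/(2M)+4\ln^2k$ w.o.p.

- If $s\le Md$, then $\varphi(s)\le\varphi(Md)=1$. Otherwise $a\ge s/M$, and (6) gives $\varphi(s)\le\varphi(Ma)\le1+\beta\varphi(a)$.
- If $a\le d$, then $\varphi(a)=0$. Otherwise $d^2\le Ma\le3s$, and (6) gives $\beta\varphi(a)=\varphi(Ma)-1\le\varphi(s)+\eta\ln3-1\le\varphi(s)$.

This proves (8).

**The gap.** Fix $S$ with $|S|\le k$. W.o.p., $|P|\le0.8\tau$ and $|S\cap R|\le0.2\tau$. Removing both sets leaves $x=a=0$, so $g(S)\le1+23\eta$.

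On the other hand, $|R|\ge k$ w.o.p. Select $H$ and $k-|H|$ elements of $R$. After any $\tau$ removals, $x+y\ge d^2$ and $a\ge k-3\tau\ge d^2M^{L-1}$. Both expressions in (7) are then at least $1+\beta\varphi(a)\ge\Gamma_L$. Hence $g^*\ge\Gamma_L$, and Lemma C.1 gives the claim.

### C.5 The Lower Bound in Part (ii)

The remaining three constructions share a setup. Let $\varepsilon=1/\ln k$ and $p=(1-\varepsilon)\tau/k$. Put each element of $V$ in $R$ independently with probability $p$. Unless stated otherwise, $n=k^2$. For a set $A$, write $a=|A\cap R|$, $b=|A\setminus R|$ and $s=a+b$. Define

$$M_1=\frac1{(1+\varepsilon)p},\qquad M_2=\frac1{(1-\varepsilon)p}.$$

For fixed $A$ and fixed $S$ with $|S|\le k$, (5) gives, w.o.p.,

$$\frac{s}{M_2}-\ln^3k\le a\le\frac{s}{M_1}+\ln^3k,\qquad |S\cap R|\le\tau,\qquad |R|\ge k.\tag{9}$$

**Construction.** Put $M=M_2>1$, $d=M^2\ln^3k$ and $s_0=d\ln k=k^{o(1)}$. Let $\kappa$ be the convex function that vanishes for $t\le d$ and has derivative $\kappa'(t)=1-e^{-(t-d)^+/d}$. For real $a,b\ge0$, define

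$$\mu(a,b)=a+b-\kappa\big(b-(M-1)a\big).$$

This function is concave, and its partial derivatives satisfy

$$\mu_a=1+(M-1)\kappa'\in[1,M],\qquad \mu_b=1-\kappa'\in(0,1].$$

Moreover, $\mu(a,0)=a$ and $\mu(0,b)\le2d$. Set

$$f(A)=F(a,b):=\ln M+\ln\Big(1+\frac{\mu(a,b)}{s_0}\Big),\qquad f_0(A)=\ln M+\ln\Big(1+\frac{s}{s_0}\Big).$$

**The function is XOS.** The function $F$ is non-negative, non-decreasing and concave. If $a=0$ or $b=0$, equal weights therefore support $A$.

Otherwise, spread $F(0,b)$ evenly over $A\setminus R$, and spread $F(a,b)-F(0,b)$ evenly over $A\cap R$. Since $\mu_a\le M$,

$$F(a,b)-F(0,b)\le\ln(1+Ma/s_0)\le F(a,0).$$

The resulting linear function of the counts is at most $F$ at all four corners of $[0,a]\times[0,b]$. By concavity, it is at most $F$ throughout the rectangle.

**The submodularity ratio is $1-o(1)$.** The function $\kappa'$ is $(1/d)$-Lipschitz. Along a unit step in $a$, the derivative $\mu_a\ge1$ thus changes by at most $M^2/d=o(1)$. Along a unit step in $b$, the derivative $\mu_b$ keeps at least a fraction $e^{-1/d}$ of its value. In either step, $s_0+\mu$ grows by a factor of at most $1+M/s_0$.

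Each single-element increment of $F$ is therefore at least $1-o(1)$ times the corresponding partial derivative. By concavity, the increment from adding a set is at most the sum of those partial derivatives. This proves the claim at every non-empty base set. At the empty set it follows from subadditivity.

**Hiding and the gap.** We always have $f\le f_0$. By (9), w.o.p. $b-(M-1)a=s-Ma\le d$, and then $f(A)=f_0(A)$.

Removing $S\cap R$ from a fixed $S$ gives, w.o.p.,

$$g(S)\le\ln M+2d/s_0=(1+o(1))\ln(k/\tau).$$

Any $k$ elements of $R$ show that $g^*\ge\ln((k-\tau)/s_0)=(1-o(1))\ln k$. Now apply Lemma C.1.

### C.6 The Lower Bound in Part (iii)

**Construction.** Here $M_1,M_2\to1/\alpha$. Let $n=\lceil k^{\beta+3}\rceil$, $d=\ln^4k$ and $s_0=d\ln k$. Fix $\nu\in(0,1)$ with $(2/\alpha)^\nu\le\beta$, and define

$$\lambda(t)=\nu^{-1}\ln\big(1+(t/s_0)^\nu\big).$$

This function is increasing and concave, with $\lambda(0)=0$. It satisfies

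$$t\lambda'(t)\le\min\{1,\lambda(t)\},\qquad \lambda(M_1t)\le M_1^\nu\lambda(t)\le\beta\lambda(t),\qquad \lambda(2d)=o(1).$$

For $t\ge\sqrt k$, it also satisfies $\lambda(t)=(1-o(1))\ln t$. Put

$$\mu(a,b)=\max\big\{M_1a,\ \min\{a+b+d,\ M_2a+2d\}\big\},$$

$$c=\frac{M_2-1}{M_1}+\lambda(d)=1-\alpha+o(1).$$

Let $O$ be a uniformly random $k$-subset of $V$, and set

$$f(A)=\max\big\{c+\lambda(\mu(a,b)),\ \beta\lambda(|A\cap O|)\big\},\qquad f_0(A)=c+\lambda(s+d).$$

**The function is XOS.** The second term of $f$ is submodular, and a maximum of XOS functions is XOS. It remains to treat the first term.

All affine pieces of $\mu$ have non-negative coefficients. Multiplying either count by $t\in[0,1]$ therefore leaves at least a fraction $t$ of $\mu$, and hence of $\lambda(\mu)$. In particular, equal weights support $A$ if $a=0$ or $b=0$.

Suppose that $a,b>0$, and let $b^*=\min\{b,(M_2-1)a+d\}$. Then $\mu(a,b)=\max\{M_1a,\ a+d+b^*\}$. For $t'\in[0,1]$, it follows that

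$$\mu(a,b)-\mu(a,t'b)\le(1-t')b^*,\qquad \mu(a,t'b)\ge\max\{M_1a,d\}.$$

Concavity of $\lambda$ gives

$$\lambda(\mu(a,b))-\lambda(\mu(a,t'b))\le(1-t')\big[(M_2-1)a\lambda'(M_1a)+d\lambda'(d)\big]\le(1-t')c.$$

Spread $\lambda(\mu(a,b))$ evenly over $A\cap R$, and spread $c$ evenly over $A\setminus R$. A subset containing fractions $t$ and $t'$ of these parts has weight

$$t\lambda(\mu(a,b))+t'c\le t\lambda(\mu(a,t'b))+c\le\lambda(\mu(ta,t'b))+c.$$

These are therefore supporting weights.

**Hiding.** We have $\mu\le M_1(s+d)$ and $|A\cap O|\le s$, so $f\le\beta f_0$. For fixed $A$, (9) gives $\mu=s+d$ w.o.p.

It remains to check that the second term of $f$ is at most $f_0(A)$. If $s\ge k^{\beta+1}$, this follows from $\lambda(s)\ge\beta\lambda(k)$. Otherwise,

$$\Pr[|A\cap O|\ge d]\le(ks/n)^d\le k^{-d},$$

and $\beta\lambda(d)=o(1)\le c$. Thus $f(A)=f_0(A)$ w.o.p.

**The gap.** For fixed $S$, w.o.p. $|S\cap O|\le d$ and $|S\cap R|\le\tau$. Removing $S\cap R$ gives $g(S)\le c+\lambda(2d)=1-\alpha+o(1)$. Meanwhile,

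$$g^*\ge g(O)\ge\beta\lambda(k-\tau)=(1-o(1))\beta\ln k.$$

Now apply Lemma C.1.

### C.7 Completing the Proof: The Lower Bound in Part (iv)

Let $\nu=\min\{1/2,\ \ln\beta/\ln(1/p)\}$, so that $\nu\to\min\{1/2,\sigma\}$. Put $c=(\ln k)/p$ and $z(A)=(a/p)^\nu$. Define

$$f(A)=3c+\operatorname{median}\{z(A)-c,\ s^\nu,\ z(A)+c\},\qquad f_0(A)=3c+s^\nu.$$

The function $f$ is monotone, and $z+2c\le f\le z+4c$ on non-empty sets. Since $z$ is subadditive, non-empty sets $A,B$ satisfy

$$f(A\cup B)\le z(A)+z(B)+4c\le f(A)+f(B).$$

Also $z(A)\le p^{-\nu}s^\nu\le\beta s^\nu$, so $f\le\beta f_0$.

For fixed non-empty $A$, the second bound in (5) gives $|a/p-s|\le c\sqrt s$ w.o.p. Using $|t^\nu-1|\le|t-1|$ for $t\ge0$, we obtain

$$|z(A)-s^\nu|\le s^{\nu-1}|a/p-s|\le c.$$

Hence $f(A)=f_0(A)$ w.o.p.

Finally, (9) gives, w.o.p., $g(S)\le4c=O(\ln k)$ for fixed $S$, and $g^*\ge(k-\tau)^\nu$. Lemma C.1 proves part (iv), and with it Theorem 4.4. ∎

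## D. Proofs of Theorems 5.1 and 5.2

### D.1 A Forest of Fragile Solutions

Fix $\varepsilon\in(0,1)$ and an integer $L\ge2$ with $(L-1)(1-\theta)<1$. Suppose that $\lfloor k^\theta\rfloor\le\tau=o(k)$. For a small constant $\delta>0$, put

$$M=\lceil k^{1+\delta}/\tau\rceil,\qquad s_0=s_1=\lceil k^\delta\rceil,\qquad s_j=Ms_{j-1}\quad(2\le j\le L).$$

Choose $\delta$ so that $s_0=o(\tau)$ and $s_L=o(k)$.

The ground set consists of disjoint sets $V_0,\dots,V_L$. Let $|V_0|=\lfloor(1+\varepsilon/4)\tau\rfloor$. For $j\ge1$, let $|V_j|=N=k^C$, where $C=\lceil10/\varepsilon\rceil+2$. Every element of $V_j$ has weight $1/s_j$.

Build a forest whose roots, at level $0$, are all $s_0$-subsets of $V_0$. Each node at level $j-1$ has $k^{3s_j}$ children, labeled by independent uniform $s_j$-subsets of $V_j$. By induction, level $j$ has at most $k^{4s_j}$ nodes. For $j\ge1$, call a level-$j$ node *heavy for $S$* if at least $\varepsilon s_j$ of its elements lie in $S$.

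**Lemma D.1.** *Some outcome has both of the following properties for all $1\le j\le L$.*

*(a) For every node at level $j-1$ and every $U\subseteq V_j$ with $|U|\ge N/k^2$, some child of the node is contained in $U$.*

*(b) For every $S$ with $|S|\le k$, fewer than $t_j=\lceil2k/(\varepsilon s_j)\rceil$ nodes at level $j$ are heavy.*

*Proof.* (a) A given child lies in $U$ with probability at least $(2k^2)^{-s_j}$. The probability that no child does is at most $\exp(-(k/2)^{s_j})$. A union bound over at most $k^{4s_j}2^N$ pairs gives failure probability $o(1)$.

(b) Fix $t=t_j$ nodes and reveal their $ts_j\le3k/\varepsilon$ elements one at a time. If all these nodes are heavy for some $S$, at least $\varepsilon ts_j-k\ge\varepsilon ts_j/2$ draws repeat an earlier draw. Each draw is a repeat with conditional probability at most $ts_j/(N-s_j)\le k^{2-C}$. A union bound over the nodes and the positions of the repeats gives failure probability at most

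$$k^{4ts_j}\,2^{ts_j}\,k^{-(C-2)\varepsilon ts_j/2}\le(2/k)^{ts_j}=o(1).\qquad∎$$

Fix such a forest. Let $\mathcal F_0$ consist of the sets $I$ for which some root-to-leaf path $(Q_0,\dots,Q_L)$ satisfies

$$I\cap V_0\subseteq Q_0,\qquad |(I\cap V_j)\setminus Q_j|\le\varepsilon s_j\quad(j\ge1).$$

Let $f_0$ be the packing function of this down-closed family.

**Lemma D.2.** *For every $S$ with $|S|\le k$, there is a set $E$ with $|E|\le\tau$ such that*

$$f_0(S\setminus E)\le1+2L\varepsilon,$$

*while $V\setminus E$ contains a feasible set of size at most $3s_L$ and weight $L+1$.*

*Proof.* Choose $Y\subseteq V_0$ with $|Y|\ge\varepsilon|V_0|/3$ that meets the parent of each heavy level-1 node in at most $\varepsilon s_0$ elements. There are at most $k$ such parents, so sampling at rate $\varepsilon/2$ produces such a set by the Chernoff bound.

Let $E$ consist of $V_0\setminus Y$ and the elements of all proper ancestors of heavy nodes at levels $j\ge2$. Then

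$$|E|\le(1-\varepsilon/12)\tau+\sum_{j=2}^L3t_js_{j-1}\le\tau,$$

because the sum is $O(k/M)=o(\tau)$.

Consider any root-to-leaf path.

- If its deepest heavy node is at level $j\ge2$, all nodes above that node have been removed.
- If that node is at level $1$, at most $\varepsilon s_0$ elements of the root survive.
- If no node is heavy, only the root can have weight above $\varepsilon$ in $S$.

In each case, one node contributes weight at most $1$ to $S\setminus E$, and each other node contributes at most $\varepsilon$. The elements allowed outside the path add at most $L\varepsilon$. This proves the first claim.

Finally, $|Y\setminus E|\ge\varepsilon\tau/3-o(\tau)\ge s_0$, so some root avoids $E$. Lemma D.1(a), applied with $U=V_j\setminus E$, extends it to a path that avoids $E$. The union of this path has weight $L+1$ and size at most $3s_L$. ∎

### D.2 Proof of Theorem 5.1

For $j\ge1$, choose a uniformly random $O_j\subseteq V_j$ of size $\tau+s_j$. Put $O=V_0\cup O_1\cup\dots\cup O_L$. Call $I\subseteq O$ *planted* if $|I\cap V_j|\le s_j$ for all $j\ge0$. Add all planted sets to $\mathcal F_0$, and let $f\ge f_0$ be the resulting packing function.

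We have $|O|=o(k)$, and $O$ keeps at least $s_j$ elements of each $V_j$ after any $\tau$ removals. Hence $g^*\ge L+1$.

Value queries, subroutine calls and demand queries all ask for the optimal value or a maximizer of

$$f(A)-\pi(A)\quad\text{subject to }|A|\le s,$$

for some $s$ and some $\pi\in[0,\infty]^V$. The optimum is attained at a feasible set. Fix such a query, and let $U_j$ be the $N/k^2$ cheapest elements of $V_j$. Since $|O_j|\le k$,

$$\Pr\big[|O_j\cap U_j|>\varepsilon s_j\big]\le k^{-\varepsilon s_j}.\tag{10}$$

Suppose that none of these events occurs, and let $I$ be planted. By Lemma D.1(a), there is a path with $Q_0\supseteq I\cap V_0$ and $Q_j\subseteq U_j$ for all $j\ge1$. Replace the elements of $(I\cap V_j)\setminus U_j$ by distinct elements of $Q_j\setminus I$. There are enough of these, since $|I\cap V_j|\le s_j$.

The resulting set lies in $\mathcal F_0$, has the same size and weight as $I$, and costs no more. Thus the query has the same optimal value for $f$ and $f_0$, and a maximizer for $f_0$ is also one for $f$.

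The bound (10) also holds with any fixed set $S$ of size at most $k$ in place of $U_j$. W.o.p., every planted subset of $S$ then belongs to $\mathcal F_0$, so $f=f_0$ on all subsets of $S$. In particular, the two functions have the same optimal removals for $S$.

Let every oracle for $f$ give the answer for $f_0$ whenever that answer is valid. As in Lemma C.1, the two runs coincide w.o.p., and $f=f_0$ on all subsets of the output. By Lemma D.2, the ratio is at most

$$\frac{1+2L\varepsilon}{L+1}+o(1).$$

Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### D.3 Proof of Theorem 5.2

(a) Apply (3) with an exact subroutine, $L=J$, $q=(m+1)^{1/J}$ and budget $k=m+\lfloor q\tau\rfloor$. If $V$ is smaller than this budget, take $S=V$.

(b) The assumptions give $k^{(1-\theta)(J+\zeta)}\le m\le k$. Hence $J(1-\theta)<1$, and Section D.1 applies with $L=J+1$. For small $\delta$,

$$3s_L=O\big(k^{\delta+J(1-\theta+\delta)}\big)\le m.$$

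By Lemma D.2, every summary of size at most $k$ for $f_0$ has factor at least $(J+2)/(1+2L\varepsilon)$. Since $\varepsilon$ was arbitrary, the claim follows. ∎
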